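# A Short Consistency Proof for the Identification of Gaussian FIR Systems from Binary Input and Output Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, Weyer and Nair gave a recursive scheme that identifies an FIR system of known order from one-bit measurements of its input and output, taken with adjustable thresholds. Their main theorem states that the scheme is strongly consistent when the input and noise are independent i.i.d. Gaussian sequences with positive variances and the input distribution is known. This paper gives a short proof of that theorem, for the same algorithm and step sizes. Each update is bounded by an update with fixed thresholds, and one deterministic lemma then controls the thresholds, the parameter estimates and the truncations. The only limit theorem used is Kolmogorov's criterion for series of independent random variables. The proof also covers their scheme for unknown input mean and variance, provided that the odd and the even step sizes each have infinite sum. An example shows that this extra condition cannot be dropped.

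## I. Introduction

Sensors that report over a digital network often have very few bits to spend on each sample. In the extreme case a sensor only reports whether its signal lies above a threshold. If the input of a plant is observed in this way as well as its output, a model has to be estimated from two binary sequences.

Identification from binary outputs with known inputs is well developed; see [1] and, for a recent stochastic approximation scheme, [2]. Gain systems with binary inputs and outputs were treated in [3], [4]. Leong, Weyer and Nair [5] obtained strongly consistent schemes for FIR systems of any order. Their main result, Theorem 2.2 of [5], concerns a recursion that adapts two output thresholds while updating the parameter estimates. The recursion is reset to the origin whenever it leaves an expanding ball.

The proof in [5] verifies the hypotheses of a general theorem on expanding truncations [6, Theorem 2.4.1]. This takes a Lyapunov function, a decomposition of the noise into martingale and vanishing terms, and estimates with lagged thresholds to handle the dependence between thresholds and data. For unknown input distributions, an asynchronous stochastic approximation theorem is also invoked. We know of no other proof. Our comparisons and theorem numbers refer to the arXiv text of [5], as we have not seen the full text of the journal version.

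The present proof builds on several classical ideas. Lemma 1 is Sheppard's formula [7]. Bracketing an indicator between two fixed thresholds is the device behind the Glivenko–Cantelli theorem, and the splitting into independent subsequences in Lemma 2 is standard. Lemma 3 adapts the pathwise arguments of Blum [8] and of Derman and Sacks [9] to recursions with resets. Recursive location and scale estimation from dependent data was studied in [10], and a proof for expanding truncations with martingale noise and a Lyapunov condition is given in [11].

The contributions of this paper are:

- We prove Theorem 2.2 of [5] without a Lyapunov function, a filtration or any stochastic approximation theorem. The dependence between thresholds and data never has to be estimated.
- We measure convergence against the time since the last reset. That there are only finitely many resets then needs no separate stability analysis.
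- The same argument proves Theorem 2.4 of [5], on unknown Gaussian input distributions, when the odd and the even step sizes each have infinite sum. Without such a condition that statement is false.

Section II-A gives the model, Section II-B treats known input distributions, and Section II-C treats unknown ones. The longer proofs are in the Appendix.

## II. Quantizers With Adjustable Thresholds

### A. Data Generating System and Assumptions

The data come from

$$y_t=b_1u_{t-1}+\dots+b_Nu_{t-N}+w_t,\qquad t\in\mathbb Z. \tag{1}$$

*Assumption 1:* The $u_t$ are i.i.d. $\mathcal N(\mu,\sigma_u^2)$, with $\sigma_u>0$.

*Assumption 2:* The $w_t$ are i.i.d. $\mathcal N(0,\sigma_w^2)$, with $\sigma_w>0$, and are independent of $\{u_t\}$.

*Assumption 3:* The estimator knows $N$.

Thus $y_t$ is Gaussian with mean $m=\mu\sum_n b_n$ and variance $s^2=\sigma_u^2\sum_n b_n^2+\sigma_w^2$. In particular $\sigma_u|b_n|<s$ for each $n$. We write $\Phi$ for the standard normal distribution function and put $q=1-\Phi(1)$. This constant is printed in [5] as $0.1587$; see Remark 1.

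### B. Consistency for Known Input Distribution

*Assumption 4:* The estimator knows $\mu$ and $\sigma_u^2$.

We first recall the scheme. With $p$ the density of $u_t$, let

$$F(b,V)=\int_\mu^\infty\Phi\left(\frac{b(u-\mu)}{\sqrt{V-b^2\sigma_u^2}}\right)p(u)\,du\qquad\text{if }b^2\sigma_u^2<V. \tag{2}$$

Set $F(b,V)=1/2$ if $b\sigma_u\ge\sqrt V$, and $F(b,V)=0$ if $b\sigma_u\le-\sqrt V$. Either value may be used at $(0,0)$.

**Algorithm 1** (from [5]). Choose deterministic $\alpha_j>0$ with $\sum_j\alpha_j=\infty$ and $\sum_j\alpha_j^2<\infty$, and positive bounds $M_k\uparrow\infty$. The state $x_j=(c_{y,j},\tilde c_{y,j},\hat b_{1,j},\dots,\hat b_{N,j})$ starts at $x_1=(0,1,0,\dots,0)$ and obeys

$$x_{j+1}=\begin{cases}x_j+\alpha_jz_j,&\|x_j+\alpha_jz_j\|\le M_{\varsigma(j)},\\ 0,&\text{otherwise (a reset)},\end{cases} \tag{3}$$

where $\varsigma(j)$ is the number of resets before step $j$. The components of $z_j$ are

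$$\begin{aligned}
&\mathbb 1(y_{2j-1}>c_{y,j})-\tfrac12,\\
&\mathbb 1(y_{2j}>\tilde c_{y,j})-q,\\
&\mathbb 1(u_{2j-1-n}>\mu,\ y_{2j-1}>c_{y,j})-F\big(\hat b_{n,j},(\tilde c_{y,j}-c_{y,j})^2\big),\quad n=1,\dots,N.
\end{aligned} \tag{4}$$

The integral (2) has a closed form. Let $\Psi(\rho)=\frac14+\frac1{2\pi}\arcsin\rho$ on $[-1,1]$, extended by $0$ on the left and by $1/2$ on the right. Then $\Psi$ is continuous and nondecreasing, and it is strictly increasing on $[-1,1]$.

**Lemma 1.** For $V>0$ we have $F(b,V)=\Psi(b\sigma_u/\sqrt V)$. Moreover,

$$\mathbb P(u_{t-n}>\mu,\ y_t>m)=\Psi(b_n\sigma_u/s).$$

**Proof.** Let $X,Z$ be independent standard normal variables and let $|\rho|<1$. The event $\{X>0,\ \rho X+\sqrt{1-\rho^2}Z>0\}$ places $(X,Z)$ in a sector of angle $\pi/2+\arcsin\rho$. By rotation invariance it has probability $\Psi(\rho)$. For $\rho=b\sigma_u/\sqrt V$, conditioning on $X$ expresses this probability as the integral (2). When $|\rho|\ge1$, the first identity holds by definition. Finally, the standardized pair $(u_{t-n},y_t)$ is Gaussian with correlation $\rho=b_n\sigma_u/s$, so it has the law of $(X,\rho X+\sqrt{1-\rho^2}Z)$. ∎

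The idea of the proof is visible in the first line of (4). While $c_{y,j}>m+\epsilon$, that increment is at most $\mathbb 1(y_{2j-1}>m+\epsilon)-\frac12$. This bound has negative mean and does not involve the algorithm. It therefore suffices to control sums of indicators with fixed thresholds.

Say that a real sequence $\xi_j$ has *drift* $d$ if $\sum_j\alpha_j(\xi_j-d)$ converges.

**Lemma 2.** Let the $\alpha_j$ be deterministic and square summable. Let the events $A_j$ all have probability $d$, with $A_j$ determined by $(u_t,w_t)$ for $2j-N-1\le t\le 2j+1$. Then $\mathbb 1(A_j)$ almost surely has drift $d$.

**Proof.** Kolmogorov's criterion states that a series of independent zero-mean random variables with summable variances converges almost surely [12, Sec. 2.5]. For $j$ in a fixed residue class modulo $N+2$, the time windows are disjoint. So the terms $\alpha_j(\mathbb 1(A_j)-d)$ in that class are independent and centred, with variances at most $\alpha_j^2$. Apply the criterion to each class and add the $N+2$ series. ∎

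To handle resets, define the *age* $\tau_j$ as the sum of the step sizes used since the last reset, or since the start if there has been none. Each coordinate $\theta_j$ of $x_j$, with its increment $\zeta_j$ from (4), satisfies

$$\begin{gathered}
\tau_1=0,\qquad|\theta_1|\le1,\qquad|\zeta_j|\le1,\\
(\theta_{j+1},\tau_{j+1})=(\theta_j+\alpha_j\zeta_j,\ \tau_j+\alpha_j)\ \text{ or }\ (0,0).
\end{gathered} \tag{5}$$

By induction,

$$|\theta_j|\le1+\tau_j. \tag{6}$$

A statement holds *at large ages* if, for some $T$, it holds for every $j$ with $\tau_j\ge T$. Here $T$ may depend on the sample path. A sequence $\theta_j$ *settles at* $\theta^*$ if, for every $\epsilon>0$, we have $|\theta_j-\theta^*|\le\epsilon$ at large ages. Like convergence, settling is preserved by functions that are continuous at the limit. It implies convergence when $\tau_j\to\infty$.

The next lemma is deterministic, and it allows resets at arbitrary times.

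**Lemma 3.** Let $\alpha_j\ge0$ with $\alpha_j\to0$, and let (5) hold. Suppose that for every rational $\epsilon>0$ there are a sequence $\xi_j^+$ with negative drift and a sequence $\xi_j^-$ with positive drift such that, at large ages,

$$\theta_j>\theta^*+\epsilon\ \Rightarrow\ \zeta_j\le\xi_j^+,\qquad \theta_j<\theta^*-\epsilon\ \Rightarrow\ \zeta_j\ge\xi_j^-. \tag{7}$$

Then $\theta_j$ settles at $\theta^*$.

**Proof.** See Appendix A. ∎

**Theorem 1** (Theorem 2.2 of [5]). Let Assumptions 1–4 hold. Then the estimates of Algorithm 1 satisfy $\hat b_{n,j}\to b_n$ almost surely, for $n=1,\dots,N$.

**Proof.** See Appendix B. ∎

*Remark 1.* The analysis in [5] treats $0.1587$ as the exact value $1-\Phi(1)$, as we do. For any other $q\in(0,1/2)$, our proof gives the limits $m+\kappa s$ for $\tilde c_{y,j}$ and $\kappa b_n$ for $\hat b_{n,j}$, where $\kappa=\Phi^{-1}(1-q)$. The rounded constant gives $\kappa\approx0.9998$. The condition $\sigma_w>0$ enters only through $\sigma_u|b_n|<s$, which [5] also needs for its root to be unique.

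### C. Consistency for Unknown Input Distribution

Without Assumption 4, the scheme of [5] adapts two input thresholds as well. Let $[j]_2\in\{0,1\}$ be the parity of $j$, and put $\bar j=\max\{1,j-\lfloor n/2\rfloor\}$. Let $g(n,j)=1$ if $2j-1-n\equiv1$ or $2\pmod4$, and $g(n,j)=0$ otherwise. For fixed $n$, this selects either all odd $j$ or all even $j$.

**Algorithm 2** (from [5]). Add to the state of Algorithm 1 the coordinates $c_{u,j}$ and $\tilde c_{u,j}$. They start at $0$ and $1$ and have increments

$$\mathbb 1(u_{2(j-1)+[j]_2}>c_{u,j})-\tfrac12,\qquad \mathbb 1(u_{2j+[j]_2}>\tilde c_{u,j})-q.$$

Replace the increment of $\hat b_{n,j}$ by

$$g(n,j)\big[\mathbb 1(u_{2j-1-n}>c_{u,\bar j},\ y_{2j-1}>c_{y,j})-h_{n,j}\big]. \tag{8}$$

Here $h_{n,j}$ is $F(\hat b_{n,j},(\tilde c_{y,j}-c_{y,j})^2)$ computed with $c_{u,\bar j}$ and $|\tilde c_{u,j}-c_{u,\bar j}|$ in place of $\mu$ and $\sigma_u$. If either threshold difference vanishes, any value in $[0,1/2]$ may be used.

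**Theorem 2.** Let Assumptions 1–3 hold, and suppose that

$$\sum_{j\text{ odd}}\alpha_j=\sum_{j\text{ even}}\alpha_j=\infty. \tag{9}$$

Then the estimates of Algorithm 2 satisfy $\hat b_{n,j}\to b_n$ almost surely, for $n=1,\dots,N$.

**Proof.** See Appendix C. ∎

*Remark 2.* Condition (9) is automatic for nonincreasing step sizes. It is absent from Theorem 2.4 of [5], but cannot be dropped. Take $N=3$ and $b_3=1$, with $\alpha_j=1/j$ for even $j$ and $\alpha_j=2^{-j}$ for odd $j$. Since $g(3,j)=1$ only for odd $j$, we have $|\hat b_{3,j}|\le2/3$ for all $j$.

*Remark 3.* Lemma 3 also handles the recursion $\hat d_{j+1}=\hat d_j+\alpha_j\operatorname{sgn}(d_j-\hat d_j)$, started at $0$, which [5, Sec. III] uses for quantizers that can compute. If $d_j\to d$, then (7) holds with $\theta^*=d$ and $\xi_j^\pm=\mp1$. There are no resets, so $\hat d_j\to d$.

## III. Conclusion

For i.i.d. Gaussian inputs and noise, strong consistency of Algorithm 1 follows from the arcsine formula, Kolmogorov's criterion and a scalar comparison lemma. The same holds for Algorithm 2 under (9). The argument uses two features of the schemes: their increments are bounded, and their indicators are monotone in the thresholds. We have not addressed rates of convergence.

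## Appendix

### A. Proof of Lemma 3

Fix a rational $\epsilon>0$. Put $a=\theta^*+\epsilon$, and let $-\delta<0$ be the drift of $\xi_j^+$. Since $\tau_k\le\alpha_1+\dots+\alpha_{k-1}$, a large age forces a large index. We can therefore choose $T>0$ such that, whenever $\tau_k\ge T$, the implications (7) hold at index $k$ and

$$\alpha_{k-1}\le\epsilon,\qquad\sum_{i=k}^{l}\alpha_i(\xi_i^++\delta)\le\epsilon\quad\text{for all }l\ge k.$$

Consider any $j$ with $\tau_j\ge T$ and $\theta_j>a$. Let $k\le j$ be the smallest index such that $\tau_i\ge T$ and $\theta_i>a$ for all $k\le i\le j$. The ages $\tau_k,\dots,\tau_j$ are positive, so $k\ge2$ and none of the steps $k-1,\dots,j-1$ is a reset. Hence

$$\theta_j\le\theta_{k-1}+\alpha_{k-1}+\sum_{i=k}^{j-1}\alpha_i\xi_i^+\le\theta_{k-1}+2\epsilon-\delta(\tau_j-\tau_k).$$

By the minimality of $k$, either $\theta_{k-1}\le a$ or $\tau_{k-1}<T$. In the first case $\theta_j\le a+2\epsilon$. In the second case $\tau_k\le T+\epsilon$, and (6) gives

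$$a<\theta_j\le1+T+2\epsilon-\delta(\tau_j-T-\epsilon),$$

which bounds $\tau_j$ by a constant independent of $j$.

Thus $\theta_j\le\theta^*+3\epsilon$ at large ages. The same argument applied to $-\theta_j$ gives $\theta_j\ge\theta^*-3\epsilon$ at large ages. ∎

### B. Proof of Theorem 1

Lemma 2 is applied below to finitely many sequences of events for each rational $\epsilon>0$. These events do not depend on the iterates. We fix a sample path outside the resulting countable union of null sets.

*Step 1: The thresholds settle.* For $c_{y,j}$, take

$$\xi_j^\pm=\mathbb 1(y_{2j-1}>m\pm\epsilon)-\tfrac12.$$

By Lemma 2, $\xi_j^+$ has negative drift and $\xi_j^-$ has positive drift. Since $\mathbb 1(y>c)$ is nonincreasing in $c$, (7) holds with $\theta^*=m$. By Lemma 3, $c_{y,j}$ settles at $m$. In the same way, the choice $\xi_j^\pm=\mathbb 1(y_{2j}>m+s\pm\epsilon)-q$ shows that $\tilde c_{y,j}$ settles at $m+s$.

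It follows that $r_j=\sigma_u/|\tilde c_{y,j}-c_{y,j}|$ is defined at large ages and settles at $r=\sigma_u/s$.

*Step 2: The estimates settle.* Fix $n$. By Lemma 1, at large ages the increment of $\hat b_{n,j}$ is

$$\zeta_j=J_j-\Psi(r_j\hat b_{n,j}),$$

where $J_j$ is the indicator in the last line of (4). For real $\eta$, let

$$I_j(\eta)=\mathbb 1(u_{2j-1-n}>\mu+\eta,\ y_{2j-1}>m+\eta),\qquad G(\eta)=\mathbb E[I_j(\eta)].$$

The function $G$ is continuous, and $G(0)=\Psi(rb_n)$ by Lemma 1. Given $\epsilon$, put $p^\pm=\Psi(r(b_n\pm\epsilon))$. Since $|rb_n|<1$, we have $p^-<G(0)<p^+$. So there is a deterministic $\eta>0$ with

$$G(-\eta)<p^+-\eta,\qquad G(\eta)>p^-+\eta.$$

By Lemma 2, the sequences

$$\xi_j^+=I_j(-\eta)-p^++\eta,\qquad\xi_j^-=I_j(\eta)-p^--\eta$$

have negative and positive drift respectively. By Step 1, at large ages

$$I_j(\eta)\le J_j\le I_j(-\eta),\qquad\big|\Psi(r_j(b_n\pm\epsilon))-p^\pm\big|\le\eta. \tag{10}$$

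As $\Psi$ is nondecreasing and $r_j>0$, (10) implies (7) with $\theta^*=b_n$. By Lemma 3, $\hat b_{n,j}$ settles at $b_n$.

*Step 3: The resets stop.* Each coordinate lies within $1$ of its target once the age reaches some $T$. At smaller ages it is bounded by $1+T$, by (6). Hence $x_j$ is bounded, and so is $x_j+\alpha_jz_j$. Every reset raises $\varsigma(j)$ by one, and no reset can occur once $M_{\varsigma(j)}$ exceeds $\sup_i\|x_i+\alpha_iz_i\|$. There are therefore finitely many resets. Since $\sum_j\alpha_j=\infty$, we get $\tau_j\to\infty$, and Step 2 gives $\hat b_{n,j}\to b_n$. ∎

### C. Proof of Theorem 2

The argument of Step 1 shows that $c_{y,j}$, $\tilde c_{y,j}$, $c_{u,j}$ and $\tilde c_{u,j}$ settle at $m$, $m+s$, $\mu$ and $\mu+\sigma_u$ respectively. Fix $n$. Since $\tau_{\bar j}\ge\tau_j-N\sup_i\alpha_i$, the delayed threshold $c_{u,\bar j}$ also settles at $\mu$. By Lemma 1, at large ages $h_{n,j}=\Psi(r_j\hat b_{n,j})$, where now

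$$r_j=\frac{|\tilde c_{u,j}-c_{u,\bar j}|}{|\tilde c_{y,j}-c_{y,j}|}.$$

This again settles at $r=\sigma_u/s$. Thus (10) holds at large ages, with $J_j$ the indicator in (8).

Give the coordinate $\hat b_{n,j}$ its own step sizes $\alpha_j'=g(n,j)\alpha_j$, and let $\tau_j'$ be the corresponding age. It satisfies (5) with these step sizes and with $\zeta_j=J_j-h_{n,j}$. Since $\tau_j'\le\tau_j$, (10) holds whenever $\tau_j'$ is large. Lemmas 2 and 3 allow zero step sizes, so Step 2 applies and shows that $\hat b_{n,j}$ settles at $b_n$ with respect to $\tau_j'$.

Step 3, with each coordinate measured against its own age, shows that there are finitely many resets. Then $\tau_j'\to\infty$ by (9), and so $\hat b_{n,j}\to b_n$. ∎
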